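\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{Converses of Moreau's decomposition theorem\\ without differentiability or convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
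\maketitle

\begin{abstract}
A retraction $P$ is polarizable if $I-P$ is also a retraction. A.~B.~N\'emeth and S.~Z.~N\'emeth proved that, for a differentiable strongly quasiconvex function $\varphi$ on $\R^n$, the $\varphi$-projection onto a closed convex set is polarizable exactly when the set is a cone. They asked whether differentiability can be relaxed. We answer this with a necessary and sufficient condition: their equivalence holds if and only if the sublevel sets of $\varphi$ have no common ridge, a condition on their normal cones. We then extend their theorem to arbitrary normed spaces, to functions which are not quasiconvex, and to sets which are only star-shaped. For a norm, the equivalence characterizes smoothness. Finally, we show that uniqueness of nearest points cannot replace star-shapedness: every Hilbert space of dimension at least the continuum contains a nonconvex Chebyshev set which is closed under addition, and whose metric projection is therefore polarizable.
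\end{abstract}

\section{Introduction}

Moreau's decomposition theorem \cite{Moreau} expresses the polarity of two closed convex cones in a Hilbert space by an identity between mappings: the metric projections onto the cones add up to the identity. A converse of the theorem recovers the cones from such an identity. Soltan \cite[Theorem 1.2]{Soltan} gave one, by showing that two closed convex sets whose metric projections add up to the identity are mutually polar cones.

A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN26} found that the second mapping only has to be idempotent, and that the Euclidean norm is not essential. They call a retraction $P$ \emph{polarizable} when $I-P$ is a retraction. Their main theorem concerns the projection $P_\C^\varphi$ obtained by minimizing $\varphi(x-y)$ over $y$ in a closed convex set $\C\subseteq\R^n$, where $\varphi\ge0$ is differentiable and strongly quasiconvex and $\varphi(0)=0$. It states that $P_\C^\varphi$ is polarizable if and only if $\C$ is a cone. They leave open whether differentiability can be relaxed. One may also ask what happens for nonconvex sets and in infinite dimensions. In this direction Kumar, Abu Baker and Botelho \cite{KAB}, who use the term \emph{bi-potent}, give necessary conditions for the metric projection onto a Chebyshev set to be polarizable.

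Our main result, Theorem \ref{main}, settles the question about differentiability. It determines exactly the continuous strongly quasiconvex functions for which the equivalence of \cite{NN26} is true. The only obstruction is a \emph{ridge}, a certain kind of nonsmoothness shared by all the sublevel sets. For example, for $n\ge2$ the equivalence holds for $\|x\|_2^2+\|x\|_1$, which has no smooth level surface, and fails for $\|x\|_2+\|x\|_1$. The proof rests on a description of all closed convex sets with a polarizable projection (Theorem \ref{sets}).

We then turn to the other hypotheses. Theorem \ref{star} contains the theorem of \cite{NN26}. It holds in every normed space, needs neither quasiconvexity nor uniqueness of minimizers, and assumes only that $\C$ is closed and star-shaped, so that convexity becomes part of the conclusion. It also removes the convexity assumption from Soltan's theorem. Theorem \ref{cheb} marks the limit of such extensions. Building on the recent nonconvex Chebyshev sets of Bardamov and Skvortsov \cite{BS}, we construct one whose metric projection is polarizable. We begin with the terminology, some examples, and the properties of normal cones used in the proofs.

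\section{Terminology}

Throughout, $X$ is a real normed space, $I$ is its identity mapping, and $\R_+=[0,\infty)$. A nonempty set $\C\subseteq X$ is \emph{star-shaped} if $\lambda\C\subseteq\C$ for all $\lambda\in[0,1]$. It is a \emph{convex cone} if it is closed under addition and under multiplication by nonnegative scalars. A convex cone is \emph{pointed} if it contains no line, and $\cone\mc A$ is the smallest convex cone containing $\mc A$. A set is \emph{Chebyshev} if every point of $X$ has exactly one nearest point in it.

The \emph{recession cone} of a nonempty closed convex set $\C$ is
\[\rec\C=\{v:\C+\R_+v\subseteq\C\}.\]
If $0\in\C$, then $\rec\C\subseteq\C$, with equality exactly when $\C$ is a cone. The \emph{polar cone} of a set $\mc A$ is $\mc A^\circ=\{\xi\in X^*:\lng\xi,a\rng\le0\text{ for all }a\in\mc A\}$, and the \emph{normal cone} of $\C$ at $p\in\C$ is $N_\C(p)=(\C-p)^\circ$. Hilbert spaces are identified with their duals. For a nonempty closed convex set $\C\subseteq\R^n$ we have
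\begin{equation}\label{normals}
\overline{\textstyle\bigcup_{p\in\C}N_\C(p)}=(\rec\C)^\circ,
\end{equation}
by \cite[Corollary 14.2.1, Theorem 23.4 and Corollary 23.5.3]{Rock}.

As in \cite{NN26}, a continuous function $\varphi:\R^n\to\R$ is \emph{strongly quasiconvex} if
\[\varphi(\lambda x+(1-\lambda)y)<\max\{\varphi(x),\varphi(y)\}\qquad(x\ne y,\ 0<\lambda<1).\]
A function $\varphi:X\to\R$ is \emph{G\^ateaux differentiable} at $u$ if there is a linear functional $\varphi'(u)$ such that $\varphi(u+sv)=\varphi(u)+s\varphi'(u)v+o(s)$ for each $v\in X$. By an \emph{asymmetric norm} we mean a sublinear function lying between two positive multiples of the norm of $X$. It is \emph{smooth} if it is G\^ateaux differentiable at every $u\ne0$. Equivalently, for each $u\ne0$ there is only one linear functional $f\le\varphi$ with $f(u)=\varphi(u)$.

\section{Polarizable projections: definition and examples}

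A \emph{retraction} is an idempotent mapping $X\to X$; continuity is not required.

\begin{definition}
Let $\varphi:X\to\R_+$ vanish at $0$ and nowhere else, and let $\C\subseteq X$ be nonempty. A \emph{$\varphi$-projection onto $\C$} is a mapping $P:X\to\C$ such that
\[\varphi(x-Px)=d(x):=\inf\{\varphi(x-c):c\in\C\}\qquad(x\in X).\]
If there is exactly one, it is denoted by $P_\C^\varphi$. If $\varphi$ is the norm, we speak of a \emph{metric projection}. We write $R=I-P$, and call $P$ \emph{polarizable} if $R$ is a retraction.
\end{definition}

A $\varphi$-projection fixes the points of $\C$, so it is a retraction. For unique minimizers the following facts are in \cite[Theorem 1, Lemma 1 and Section 4.2]{NN25}.

\begin{proposition}\label{basic}
Let $P$ be a $\varphi$-projection onto $\C$.
\begin{enumerate}[(i)]
\item $P$ is polarizable if and only if $PR=0$. In this case $0\in\C$.
\item If $0\in\C$ and $\C+\C\subseteq\C$, then there is a polarizable $\varphi$-projection onto $\C$.
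\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) follows from $R^2=R-PR$. For (ii), let $\mc V=\{u:d(u)=\varphi(u)\}$. For $c\in\C$ we have $\varphi(Rx-c)=\varphi(x-(Px+c))\ge\varphi(Rx)$, so $Rx\in\mc V$. The mapping $\tilde P$ which equals $0$ on $\mc V$ and $P$ elsewhere is a $\varphi$-projection, and $I-\tilde P$ takes its values in $\mc V$. Hence $\tilde P(I-\tilde P)=0$.
\end{proof}

\begin{example}\label{lattice}
The lattice $\mathbb Z^n$ in Euclidean space admits a polarizable metric projection. Here nearest points are not unique.
\end{example}

The next example uses two supporting functionals at a corner of the unit ball, a device familiar from the theory of Chebyshev sets in nonsmooth planes.

\begin{example}\label{corner}
Let $\varphi$ be an asymmetric norm which is not smooth. Choose $u$ and distinct linear functionals $f,g\le\varphi$ with $f(u)=g(u)=\varphi(u)=1$. Put
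\[\C=\{x:f(x)\le0,\ g(x)\le1\},\qquad m(x)=\max\{0,f(x),g(x)-1\}.\]
Then $x-m(x)u\in\C$, and $\varphi(x-c)\ge\max\{0,f(x-c),g(x-c)\}\ge m(x)$ for all $c\in\C$. Thus $Px=x-m(x)u$ is a $\varphi$-projection. It is polarizable, because $m(su)=s$ for $s\ge0$. The closed convex set $\C$ is not a cone, since $f$ and $g$ are linearly independent.
\end{example}

\section{Properties of the normal cones of the sublevel sets}

We call $\varphi:\R^n\to\R_+$ \emph{admissible} if it is continuous and strongly quasiconvex, $\varphi(0)=0$, and $\varphi$ attains its infimum on every nonempty closed convex set. This is the setting of \cite{NN26} with differentiability deleted. The last requirement says that the projections $P_\C^\varphi$ exist. It is automatic if $\varphi$ is \emph{coercive}, that is, if $\varphi(x)\to\infty$ as $\|x\|\to\infty$.

Let $\varphi$ be admissible, and for $u\ne0$ put
\[B(u)=\{y:\varphi(y)\le\varphi(u)\},\qquad N(u)=N_{B(u)}(u).\]
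By strong quasiconvexity, $\varphi$ increases strictly along each ray from $0$. Hence the interior of $B(u)$ is $\{\varphi<\varphi(u)\}$, which contains $0$, and the boundary of $B(u)$ contains no segment. It follows that $N(u)$ is a pointed closed convex cone, and that each nonzero $\xi\in N(u)$ attains its maximum over $B(u)$ only at $u$. For $\mc A\subseteq\R^n$ let
\[\Sigma(\mc A)=\{0\}\cup\{u\ne0:N(u)\text{ contains a nonzero vector of }\mc A\}.\]

Item (i) below is a standard separation argument. It takes the place of the gradient conditions from \cite{FN} used in \cite{NN26}.

\begin{proposition}\label{first}
Let $\varphi$ be admissible, let $\C\subseteq\R^n$ be nonempty, closed and convex, and let $P=P_\C^\varphi$.
\begin{enumerate}[(i)]
\item For $p\in\C$, we have $P(p+u)=p$ if and only if $u\in\Sigma(N_\C(p))$.
\item $R(\R^n)\subseteq\Sigma((\rec\C)^\circ)\subseteq\overline{R(\R^n)}$.
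\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume $u\ne0$. The equality $P(p+u)=p$ means that $u+p-\C$ misses the interior of $B(u)$. By separation, this holds if and only if some $\xi\ne0$ satisfies
\[\lng\xi,b-u\rng+\lng\xi,c-p\rng\le0\qquad(b\in B(u),\ c\in\C).\]
Taking $c=p$ and then $b=u$ shows that this condition is equivalent to $\xi\in N(u)\cap N_\C(p)$.

(ii) By (i), $R(\R^n)=\Sigma(\mc N)$, where $\mc N=\bigcup_pN_\C(p)$. So \eqref{normals} gives the first inclusion. For the second, let $u\ne0$ and $0\ne\xi\in N(u)\cap(\rec\C)^\circ$. By \eqref{normals} there are nonzero $\xi_k\in\mc N$ with $\xi_k\to\xi$. Let $u_k$ maximize $\xi_k$ over the compact set $\{b\in B(u):\|b-u\|\le1\}$. Since $u$ is the only maximizer of $\xi$, we have $u_k\to u$. For large $k$, therefore, $u_k$ is a local, and hence a global, maximizer of $\xi_k$ over $B(u)$. Then $\varphi(u_k)=\varphi(u)$ and $\xi_k\in N(u_k)$, so $u_k\in\Sigma(\mc N)$.
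\end{proof}

\begin{definition}\label{ridge}
Let $\eta,\xi_1,\dots,\xi_m\in\R^n$ be linearly independent, let $0\le k\le m$, and put
\[\K=\{\lambda_1\xi_1+\dots+\lambda_m\xi_m:\lambda_1,\dots,\lambda_k\ge0,\ \lambda_{k+1},\dots,\lambda_m\in\R\}.\]
The pair $(\K,\eta)$ is a \emph{ridge} of $\varphi$ if
\begin{equation}\label{rp}
\text{every cone $N(u)$, $u\ne0$, which meets $\eta+\K$ contains a nonzero vector of $\K$.}
\end{equation}
\end{definition}

Suppose that $\varphi$ is coercive. For $t>0$ and $\xi\ne0$, denote by $u_t(\xi)$ the maximizer of $\xi$ over $\{\varphi\le t\}$. It is the only point $u$ with $\varphi(u)=t$ and $\xi\in N(u)$. We say that $\varphi$ has a \emph{persistent corner} if there are linearly independent $\xi,\eta$ with $u_t(\xi)=u_t(\eta)$ for all $t>0$. In that case $u_t(\eta+s\xi)=u_t(\xi)$ for $s\ge0$, so $(\R_+\xi,\eta)$ is a ridge. Not every ridge arises in this way.

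\begin{example}\label{rot}
For small $\varepsilon>0$ and $t>0$, put $a(t)=(\varepsilon\cos\log t,\varepsilon\sin\log t,1)\in\R^3$. For $x\ne0$, the function $t-\|x\|-|\lng a(t),x\rng|$ is negative for $t<\|x\|$ and increases strictly to $\infty$ for $t\ge\|x\|$. Let $\varphi(x)$ be its zero, and let $\varphi(0)=0$. The sets $\{\varphi\le t\}$ and $\{\varphi<t\}$ are the closed and open balls of radius $t$ of the strictly convex norm $\|x\|+|\lng a(t),x\rng|$. So $\varphi$ is admissible and coercive. At level $t$, the normal cones other than rays are the sectors
\[\{\lambda b+ra(t):|r|\le\lambda\},\qquad b\perp a(t),\ \|b\|=1.\]
The vectors $a(t)$ span $\R^3$, so there is no persistent corner.

Now let $\eta=e_1$, $\xi_\pm=e_1+(\pm e_2-e_3)/10$ and $\K=\cone\{\xi_+,\xi_-\}$. Since $-e_3=5\xi_++5\xi_--10\eta$, for small $\varepsilon$ and every $t$ there is $s\in(0,1/5)$ with $\eta-sa(t)\in\K$. Each $\zeta\in\eta+\K$ satisfies $\zeta_1\ge1$ and $|\zeta_2|,|\zeta_3|\le\zeta_1/10$. Hence, for small $\varepsilon$, the vector $\zeta$ and the nonzero vector $\zeta-sa(t)\in\K$ lie in the same sector. Thus $(\K,\eta)$ is a ridge.
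\end{example}

\section{The converse without differentiability}

We first describe the closed convex sets which have a polarizable projection.

\begin{theorem}\label{sets}
Let $\varphi$ be admissible and let $\C\subseteq\R^n$ be nonempty, closed and convex. Then $P_\C^\varphi$ is polarizable if and only if
\[0\in\C\qquad\text{and}\qquad\Sigma(\C^\circ)=\Sigma((\rec\C)^\circ).\]
The last equality says that the $\varphi$-projections onto the cones $\overline{\cone\C}$ and $\rec\C$ have the same kernel.
\end{theorem}

\begin{proof}
Both conditions imply $0\in\C$, so assume this. By Proposition \ref{first}(i), the kernel $\{u:P_\C^\varphi u=0\}$ is $\Sigma(\C^\circ)$. Applied to the two cones, this proves the last sentence. The kernel is closed, being defined by the inequalities $\varphi(u)\le\varphi(u-c)$, $c\in\C$. By Proposition \ref{first}(ii), it therefore contains $R(\R^n)$ if and only if it contains $\Sigma((\rec\C)^\circ)$. The inclusion $\Sigma(\C^\circ)\subseteq\Sigma((\rec\C)^\circ)$ always holds, because $\rec\C\subseteq\C$. Now use Proposition \ref{basic}(i).
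\end{proof}

The following theorem is our main result. It answers the question about differentiability in the final remarks of \cite{NN26}.

\begin{theorem}\label{main}
Let $\varphi:\R^n\to\R_+$ be admissible. The equivalence
\begin{equation}\label{equiv}
P_\C^\varphi\text{ is polarizable}\iff\C\text{ is a convex cone}
\end{equation}
holds for all nonempty closed convex sets $\C\subseteq\R^n$ if and only if $\varphi$ has no ridge. If $(\K,\eta)$ is a ridge, then \eqref{equiv} fails for the polyhedron $\{x\in\K^\circ:\lng\eta,x\rng\le1\}$.
\end{theorem}

\begin{proof}
\textbf{The necessity:} Let $(\K,\eta)$ be a ridge and let $\C$ be this polyhedron. It generates the cone $\K^\circ$, so $\C^\circ=\K$. Moreover, $(\rec\C)^\circ=\K+\R_+\eta$. Every vector of the latter cone either lies in $\K$ or is a positive multiple of a vector of $\eta+\K$. Thus \eqref{rp} gives $\Sigma(\K+\R_+\eta)=\Sigma(\K)$, and $P_\C^\varphi$ is polarizable by Theorem \ref{sets}. Since $\eta\notin\spn\K$, there is $x\perp\K$ with $\lng\eta,x\rng=1$. Then $x\in\C$ and $2x\notin\C$.

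\medskip
\textbf{The sufficiency:} Projections onto closed convex cones are polarizable by Proposition \ref{basic}(ii). Suppose that $P_\C^\varphi$ is polarizable and that $\C$ is not a cone. We construct a ridge in two steps.

First we find a pair satisfying \eqref{rp}, without regard to the shape of the cone. Put $\mc L=(\rec\C)^\circ$. Since $0\in\C$, there is $v\in\C\setminus\rec\C$, and by separation there is $\eta_1\in\mc L$ with $\lng\eta_1,v\rng=1$. Let $\K_1=\mc L\cap v^\perp$. Suppose that $N(u)$ contains some $\zeta\in\eta_1+\K_1$. Then $\zeta\in\mc L$ and $\lng\zeta,v\rng=1$. By Theorem \ref{sets}, $N(u)$ also contains a nonzero $\xi\in\C^\circ\subseteq\mc L$. As $\lng\xi,v\rng\le0$, we get
\[\xi-\lng\xi,v\rng\zeta\in N(u)\cap\K_1,\]
and this vector is nonzero because $N(u)$ is pointed. So $(\K_1,\eta_1)$ satisfies \eqref{rp}.

Next we replace $\K_1$ by a cone of the required shape. Write $\K_1=\mc M+\K_0$, where $\mc M=\K_1\cap(-\K_1)$ and $\K_0=\K_1\cap\mc M^\perp$. If $\K_0=\{0\}$, then $(\K_1,\eta_1)$ is already a ridge. Otherwise, since $\K_0$ is closed and pointed, there is a basis $a_1,\dots,a_k$ of $\spn\K_0$ with $\K_0\subseteq\cone\{a_1,\dots,a_k\}$. Indeed, the linear functionals on $\spn\K_0$ which are nonnegative on $\K_0$ include a basis, and we take its dual basis. Let $b$ be a relative interior point of $\K_0$, scaled so that $b+a_i\in\K_0$ for all $i$. Define
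\[\eta=\eta_1+b,\qquad\xi_i=\eta+a_i,\qquad\K=\cone\{\xi_1,\dots,\xi_k\}+\mc M.\]
Since $\lng\eta,v\rng=1$ and $\K_1\perp v$, the vectors $\eta,\xi_1,\dots,\xi_k$ together with a basis of $\mc M$ are linearly independent.

Suppose that $N(u)$ meets $\eta+\K$. After scaling, it contains a vector
\[\zeta=\eta+\sum_i\theta_ia_i+z,\qquad\theta_i\ge0,\quad\sum_i\theta_i\le1,\quad z\in\mc M.\]
This vector lies in $\conv\{\eta,\xi_1,\dots,\xi_k\}+\mc M\subseteq\eta_1+\K_1$. By the first step, $N(u)$ contains a nonzero vector $w=\sum_i\mu_ia_i+z'$ with $\mu_i\ge0$ and $z'\in\mc M$. If all $\mu_i$ vanish, then $w\in\K$. If not, choose $s\ge0$ with $\sum_i(\theta_i+s\mu_i)=1$. Then
\[\zeta+sw=\sum_i(\theta_i+s\mu_i)\xi_i+z+sz'\in N(u)\cap\K,\]
and this vector is nonzero, since its inner product with $v$ is $1$. Hence $(\K,\eta)$ is a ridge.
\end{proof}

\begin{corollary}\label{plane}
Let $\varphi$ be admissible and coercive.
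\begin{enumerate}[(i)]
\item Let $\omega(t)$ be the supremum of the angular diameters of the cones $N(u)$ with $\varphi(u)=t$. If $\inf_{t>0}\omega(t)=0$, then \eqref{equiv} holds for all nonempty closed convex sets. In particular, one smooth level surface suffices.
\item If $n=2$, then \eqref{equiv} holds for all nonempty closed convex sets if and only if $\varphi$ has no persistent corner.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(\K,\eta)$ be a ridge. For each $t>0$, the cone $N(u_t(\eta))$ contains $\eta$ and a nonzero vector of $\K$. So $\K\ne\{0\}$, and $\omega(t)$ is at least the positive angle between $\eta$ and $\K$. This proves (i).

If $n=2$, then $\K=\R_+\xi$ or $\K=\R\xi$. In the first case $u_t(\eta)=u_t(\xi)$ for all $t$. In the second, the closed cones $N(u_1(\xi))$ and $N(u_1(-\xi))$ cover the line $\eta+\R\xi$ and have only $0$ in common. By connectedness one of them contains this line, and hence both $\xi$ and $-\xi$, which contradicts pointedness. Since a persistent corner gives a ridge, (ii) follows.
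\end{proof}

For $\varphi(x)=\|x\|_2^2+\|x\|_1$, the cone $N(u)$ is generated by a subset of $2u+[-1,1]^n$. Thus $\omega(t)\to0$ as $t\to\infty$, and \eqref{equiv} holds. For $\|x\|_2+\|x\|_1$ and $n\ge2$ it fails, by Example \ref{corner}.

\section{The converse without convexity}

We return to an arbitrary normed space. The two first-order inequalities in the next proof appear in \cite{NN26}. There they are combined with a sufficient optimality condition, which is not available without quasiconvexity. We use them instead to bound the distance function along rays.

\begin{theorem}\label{star}
Let $\varphi:X\to\R_+$ vanish at $0$ and nowhere else, and let $0<\alpha<\beta$. Suppose that $\{\varphi<\beta\}$ is bounded, that $\min\{\varphi,\beta\}$ is uniformly continuous, and that one of the following holds:
\begin{enumerate}[(a)]
\item $\varphi$ is G\^ateaux differentiable at every $u$ with $\alpha<\varphi(u)<\beta$;
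\item $\varphi$ is G\^ateaux differentiable at every $u$ with $\varphi(u)=\alpha$, and $\varphi'(u)u>0$ there.
\end{enumerate}
Let $\C\subseteq X$ be a closed star-shaped set which admits a $\varphi$-projection. Then $\C$ admits a polarizable $\varphi$-projection if and only if $\C$ is a convex cone.
\end{theorem}

\begin{proof}
\textbf{The necessity:} Let $P$ be polarizable and fix $v\in\cone\C$. We show that $v\in\C$. The function $\min\{d,\beta\}$ is an infimum of translates of $\min\{\varphi,\beta\}$, so it is uniformly continuous. Hence
\[f(s)=\min\{d(sv),\beta\}\qquad(s\ge0)\]
is continuous, and $f(0)=0$. We claim that $f(s)<\beta$ for all $s$.

Given $s\ge0$, write $p=P(sv)$ and $u=sv-p$. Since $Pu=0$ and $\C$ is star-shaped, for $c\in\C$ and $\lambda\in[0,1]$ we have
\[\varphi(u-\lambda c)\ge\varphi(u),\qquad\varphi(u+\lambda p)=\varphi(sv-(1-\lambda)p)\ge\varphi(u).\]
If $\varphi$ is G\^ateaux differentiable at $u$, then $\varphi'(u)$ is therefore nonpositive on $\C$, and
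\begin{equation}\label{fo}
\varphi'(u)v\le0,\qquad\varphi'(u)p\ge0.
\end{equation}

Assume (a). If $\alpha<f(s)<\beta$, then $\varphi(u)=f(s)$, and \eqref{fo} gives
\[f(s+h)\le\varphi(u+hv)\le f(s)+o(h)\qquad(h\downarrow0).\]
So the upper right Dini derivative of $f$ is nonpositive at $s$. If $f$ reaches $\beta$, let $s_1$ be the first point where it does, and let $s_0$ be the last point before $s_1$ with $f(s_0)=\alpha$. The continuous function $f$ has nonpositive upper right Dini derivative throughout $(s_0,s_1)$, so $f(s_1)\le f(s_0)$. This is a contradiction.

Assume (b). If $f(s)=\alpha$, then $\varphi(u)=\alpha$, and \eqref{fo} gives $\varphi'(u)u=s\varphi'(u)v-\varphi'(u)p\le0$, again a contradiction. By continuity, $f<\alpha$ everywhere.

The claim shows that $sv-P(sv)$ stays in the bounded set $\{\varphi<\beta\}$. Thus $P(sv)/s\to v$ as $s\to\infty$. For $s\ge1$ these points lie in $\C$, which is closed. Hence $v\in\C$, and $\C=\cone\C$.

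\medskip
\textbf{The sufficiency:} This is Proposition \ref{basic}(ii).
\end{proof}

\begin{remark}
In $\R^n$, Theorem \ref{star} applies to every differentiable $\varphi\ge0$ which vanishes exactly at $0$ and satisfies $\liminf_{\|x\|\to\infty}\varphi(x)>0$: take $\beta$ below this lower limit. The functions of \cite{NN26} are of this kind, because they increase strictly along rays. A convex set with a polarizable projection contains $0$, so it is star-shaped. Thus Theorem \ref{star} contains the main theorem of \cite{NN26}.
\end{remark}

Combining Theorem \ref{star} with Example \ref{corner} gives a characterization of smoothness.

\begin{corollary}\label{smooth}
For an asymmetric norm $\varphi$ on a normed space, the following are equivalent:
\begin{enumerate}[(i)]
\item $\varphi$ is smooth;
\item every closed star-shaped set admitting a polarizable $\varphi$-projection is a convex cone;
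\item every closed convex set admitting a polarizable $\varphi$-projection is a cone.
\end{enumerate}
\end{corollary}

The next corollary extends \cite[Theorem 1.2]{Soltan}, where $X$ is a Hilbert space and both sets are assumed to be closed and convex.

\begin{corollary}\label{two}
Let $X$ be smooth and strictly convex, and let $P$ and $Q$ be metric projections onto arbitrary nonempty sets $\C$ and $\mc D$. If $P+Q=I$, then $\C$ and $\mc D$ are closed convex cones. If $X$ is a Hilbert space, they are mutually polar.
\end{corollary}

\begin{proof}
Both sets are closed, since they admit metric projections. Both projections are polarizable, so $0\in\C\cap\mc D$. Let $0\ne c\in\C$, $0<\lambda<1$ and $b=Q(\lambda c)$. Since $Qc=0$ and $\|\lambda c-b\|\le\lambda\|c\|$,
\[\|c\|\le\|c-b\|\le(1-\lambda)\|c\|+\|\lambda c-b\|\le\|c\|.\]
By strict convexity $\lambda c-b=\lambda c$. Hence $b=0$ and $\lambda c=P(\lambda c)\in\C$. So $\C$ is star-shaped, and by symmetry so is $\mc D$. Now apply Theorem \ref{star}. In a Hilbert space, Moreau's theorem identifies $Q=I-P$ with the metric projection onto $\C^\circ$.
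\end{proof}

For convex sets there is also an exact quantitative form of the converse: the failure of $R$ to be idempotent measures the Hausdorff distance between $\C$ and its recession cone.

\begin{proposition}
Let $X$ be reflexive, smooth and strictly convex, let $P$ be the metric projection onto a closed convex set $\C\ni0$, and let $R=I-P$. Then
\[\sup_{x\in X}\bigl(\|Rx\|-\|R^2x\|\bigr)=\sup_{c\in\C}\dist(c,\rec\C).\]
\end{proposition}

\begin{proof}
Denote the left side by $\delta$ and the right side by $\rho$, and put $\K=\rec\C$. Since $Px+\K\subseteq\C$, we have $\dist(Rx,\K)=\|Rx\|$. Hence $\|R^2x\|=\dist(Rx,\C)\ge\|Rx\|-\rho$, and $\delta\le\rho$.

For the reverse inequality assume $\delta<\infty$. Let $\xi\in X^*$ have norm one and attain its supremum over $\C$ at $p$. Choose a unit vector $u$ with $\lng\xi,u\rng=1$. For $s>0$ and $c\in\C$ we have $\|p+su-c\|\ge s$, so $R(p+su)=su$. By smoothness,
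\[\delta\ge s-\|su-p\|\longrightarrow\lng\xi,p\rng\qquad(s\to\infty).\]
Thus $\sup_\C\xi\le\delta\|\xi\|$ for every functional attaining its supremum over $\C$. By the Bishop--Phelps theorem \cite{BP}, these functionals are norm dense in the convex cone of functionals bounded above on $\C$. By reflexivity and the bipolar theorem, that cone is norm dense in $\K^\circ$. The inequality passes to limits, and so
\[\dist(c,\K)=\sup\{\lng\xi,c\rng:\xi\in\K^\circ,\ \|\xi\|\le1\}\le\delta\qquad(c\in\C).\qedhere\]
\end{proof}

\subsection{A nonconvex Chebyshev set with a polarizable projection}

Example \ref{lattice} shows that star-shapedness cannot simply be deleted from Theorem \ref{star}. For the Euclidean norm on $\R^n$ it can be replaced by uniqueness of nearest points, because Chebyshev sets are then convex by the Bunt--Motzkin theorem (see \cite{FM}). Bardamov and Skvortsov \cite{BS} found nonconvex Chebyshev sets in all infinite-dimensional Hilbert spaces. One might still expect polarizability to force convexity, as the hypothesis of Corollary \ref{two} does. It does not.

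\begin{theorem}\label{cheb}
Every real Hilbert space with an orthonormal basis of cardinality at least $2^{\aleph_0}$ contains a Chebyshev set $\C$ such that $0\in\C$, $\C+\C\subseteq\C$, and $\C$ is not star-shaped. The metric projection onto $\C$ is polarizable, although $\C$ is neither convex nor a cone.
\end{theorem}

We take two things from \cite[Sections 2 and 3]{BS}: the convex function in Lemma \ref{bs}, and the method of moving a minimizer of a convex problem along a direction in which that function is constant. What is new is the set $\C$, which is designed to be closed under addition.

Let $\Gamma=\R\times\R$ and $E=\ell^2(\Gamma)$, with unit vectors $e_i$. For $z\in E$, let $z^+,z^-\ge0$ be the coordinatewise positive and negative parts, and put $w(z)=((z_i^-)^2)_{i\in\Gamma}$. Let $W$ be the set of nonnegative vectors in the closed unit ball of $E$. Its elements have countable supports, so there is an injection $W\to\R$. Using it as the first coordinate, we can choose an injection $j:W\to\Gamma$ such that $j(w)$ lies outside the support of $w$. Put $c_i=w$ if $i=j(w)$, and $c_i=-e_i$ if $i\notin j(W)$. For $\|z^-\|\le1$ define
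\[b_i(z)=1-\tfrac1{20}\|w(z)-c_i\|^2,\qquad S(z)=\sum_ib_i(z)(z_i^+)^2,\qquad F(z)=\|z\|^2-S(z).\]
The functions $w\mapsto\|w-c_i\|^2$ are $4$-Lipschitz on the unit ball. Hence
\begin{equation}\label{b}
\tfrac45\le b_i(z)\le1,\qquad|b_i(z)-b_i(z')|\le\|w(z)-w(z')\|\le2\|z-z'\|,
\end{equation}
and $S$ and $F$ are continuous. Also, $b_i(z)=1$ exactly for $i=j(w(z))$, and $z_i\ge0$ for this index.

The following is \cite[Lemma 3.1]{BS}, with a different constant and with the equality case as it appears in their proof. We include their argument.

\begin{lemma}\label{bs}
$F$ is convex on the closed unit ball of $E$. If $F$ is affine on a segment $[u,v]$ in this ball, then $u^-=v^-$ and $u-v\in\R e_{j(w(u))}$.
\end{lemma}

\begin{proof}
We have $20F(z)=20\|z^-\|^2+L(z)$, where $L(z)=\sum_i(z_i^+)^2\|w(z)-c_i\|^2$. Let $z=(u+v)/2$ and
\[p=\tfrac12(u^++v^+),\quad q=\tfrac12(u^+-v^+),\quad A=\tfrac12(w(u)+w(v)),\quad D=\tfrac12(w(u)-w(v)).\]
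Put $\delta=\sum_i(A_i-w(z)_i)=\frac12(\|u^-\|^2+\|v^-\|^2)-\|z^-\|^2$. Since $z^-\le(u^-+v^-)/2$,
\[A_i-w(z)_i\ge\tfrac14(u_i^--v_i^-)^2\ge\tfrac14D_i^2.\]
Thus $\|A-w(z)\|\le\delta$ and $\|D\|^2\le4\delta$. As $z^+\le p$ and $\|p\|\le1$, we get $L(z)\le\sum_ip_i^2\|A-c_i\|^2+4\delta$. On the other hand, expansion gives
\[\tfrac12(L(u)+L(v))=\sum_i\Bigl(p_i^2\|A-c_i\|^2+\|q_i(A-c_i)+2p_iD\|^2+(q_i^2-3p_i^2)\|D\|^2\Bigr).\]
Therefore
\[20\Bigl(\tfrac12(F(u)+F(v))-F(z)\Bigr)\ge(20-4-12)\delta+\sum_i\|q_i(A-c_i)+2p_iD\|^2\ge0,\]
and convexity follows by continuity. If the left side vanishes, then $\delta=0$, so $u^-=v^-$, $D=0$ and $A=w(u)$. Then $q_i=0$ whenever $c_i\ne w(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheb}]
It suffices to work in $H=\R\oplus E$, because a Chebyshev set in a closed subspace of a Hilbert space is Chebyshev in the whole space.

\medskip
\textbf{The set:} Consider the closed convex cone
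\[\K=\{y=(t,z)\in H:8\|z^-\|\le t\}\]
and, on $\K$, the function
\[a(y)=\frac t8+\frac{8\|z^-\|^2}{t}.\]
Here and below $0/0$ is read as $0$. We have $0\le a(y)\le t/4$, so $a$ is continuous. It is convex, because $z\mapsto\|z^-\|$ is convex and $(t,r)\mapsto r^2/t$ is convex and nondecreasing in $r\ge0$. For $y\in\K$ with $t<1$ put
\[h(y)=a(y)-\frac{t^2}2-S(z),\]
and define
\[\mc U=\{y\in\K:t<1,\ h(y)>0\},\qquad\C=\K\setminus\mc U.\]
The set $\mc U$ is relatively open in $\K$, so $\C$ is closed. On $\mc U$ we have $\frac45\|z^+\|^2<t/4-t^2/2\le1/32$, whence
\begin{equation}\label{hole}
0<t<\tfrac12,\qquad\|z\|<\tfrac12\qquad\text{for }(t,z)\in\mc U.
\end{equation}
A point $(t,0)$ belongs to $\C$ exactly when $t=0$ or $t\ge1/4$. Thus $0\in\C$, and $\C$ is not star-shaped.

\medskip
\textbf{Closedness under addition:} Let $y=(t,z)$ and $y'=(t',z')$ belong to $\C$. Then $y+y'\in\K$. By \eqref{hole} we may assume $t+t'<1/2$, and we have to show that $h(y+y')\le0$. Write
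\[n=z^-,\qquad n'=(z')^-,\qquad m=\min\{n,(z')^+\},\qquad m'=\min\{n',z^+\},\]
with coordinatewise minima. The vectors $m$ and $m'$ record the cancellation in the sum:
\begin{equation}\label{parts}
(z+z')^-=(n-m)+(n'-m'),\qquad(z+z')^+=(z^+-m')+((z')^+-m),
\end{equation}
and all four summands are nonnegative. Put
\[\rho=\|n\|^2-\|n-m\|^2\ge\|m\|^2,\qquad\rho'=\|n'\|^2-\|n'-m'\|^2\ge\|m'\|^2.\]
Note that $\rho=0$ if $t=0$, and $\rho'=0$ if $t'=0$. By \eqref{parts} and the Cauchy--Schwarz inequality,
\[\frac{\|(z+z')^-\|^2}{t+t'}\le\frac{\|n-m\|^2}t+\frac{\|n'-m'\|^2}{t'},\]
so that
\begin{equation}\label{gain}
a(y+y')\le a(y)+a(y')-\frac{8\rho}t-\frac{8\rho'}{t'}.
\end{equation}
Passing from $n$ to $n-m$ changes the vector of squared coordinates by at most $\rho$ in norm. Adding $n'-m'$ changes it by at most $\|n'\|(2\|n\|+\|n'\|)\le t'/8$. Hence, by \eqref{b},
\begin{equation}\label{weights}
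|b_i(z+z')-b_i(z)|\le\rho+t'/8\qquad(i\in\Gamma).
\end{equation}
Since $h(y)\le0$, there is $\theta\in[0,1]$ such that $p=\theta z^+$ satisfies
\[\sum_ib_i(z)p_i^2=\max\{0,a(y)-t^2/2\}\le t/4.\]
In particular $\|p\|^2\le t/2$. We have $(z_i^+-m_i')^2\ge((p_i-m_i')^+)^2\ge p_i^2-2p_im_i'$. Together with \eqref{weights}, this yields
\begin{align*}
\sum_ib_i(z+z')(z_i^+-m_i')^2
&\ge a(y)-\frac{t^2}2-\frac t2\Bigl(\rho+\frac{t'}8\Bigr)-2\|p\|\sqrt{\rho'}\\
&\ge a(y)-\frac{t^2}2-\frac{4\rho}t-\frac{4\rho'}{t'}-\frac{3tt'}{16}.
\end{align*}
In the last step we used $t\rho/2\le4\rho/t$ and $2\|p\|\sqrt{\rho'}\le4\rho'/t'+t'\|p\|^2/4$. Add the same estimate with $y$ and $y'$ interchanged. By \eqref{parts} and \eqref{gain},
\[S(z+z')\ge a(y)+a(y')-\frac{8\rho}t-\frac{8\rho'}{t'}-\frac{t^2+(t')^2}2-\frac{3tt'}8\ge a(y+y')-\frac{(t+t')^2}2.\]
Thus $y+y'\in\C$.

\medskip
\textbf{The convex problem:} For $y\in\K$ with $t<1$ let
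\[g(y)=\|y\|^2+h(y)=a(y)+\frac{t^2}2+F(z).\]
By Lemma \ref{bs}, $g$ is convex on $\Omega=\{y\in\K:t<1,\ \|z\|<1\}$, and $\overline{\mc U}\subseteq\Omega$ by \eqref{hole}. Define $G=g$ on $\mc U$ and $G=\|\cdot\|^2$ on $\C$. Then $G=\max\{g,\|\cdot\|^2\}$ on $\Omega$, and $G=\|\cdot\|^2$ on $\K\setminus\overline{\mc U}$. These two relatively open sets cover $\K$. So $G$ is continuous and locally convex on $\K$, and hence convex.

Fix $x\in H$. The function $G(y)-2\lng x,y\rng$ is convex, continuous and coercive on $\K$, so its set $\mc M$ of minimizers is nonempty and convex. On $\C$ this function equals $\|y-x\|^2-\|x\|^2$. Consequently, if $\mc M\cap\C$ is nonempty, then it is the set of nearest points to $x$ in $\C$.

\medskip
\textbf{The existence of a nearest point:} Let $y=(t,z)\in\mc M$, and suppose that $y\in\mc U$. Put $i=j(w(z))$ and $e=(0,e_i)$. For $s\ge-z_i$, adding $se$ to $y$ changes neither $t$ nor $z^-$. As $b_i(z)=1$,
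\begin{equation}\label{flat}
g(y+se)=g(y),\qquad h(y+se)=h(y)+z_i^2-(z_i+s)^2.
\end{equation}
Near $y$ we have $G=g$. So minimality gives $\lng x,e\rng\le0$, with equality if $z_i>0$. If $z_i=0$, consider for small $s>0$ the points
\[y_s=\bigl(\sqrt{t^2+64s^2},\,z-se_i\bigr).\]
They lie in $\K$, and hence in $\mc U$. In passing from $y$ to $y_s$, the vector $z^+$ is unchanged, while $\|z^-\|^2$, $w(z)$ and $t>0$ change by $O(s^2)$. Thus $G(y_s)=G(y)+O(s^2)$ and $y_s=y-se+O(s^2)$. Minimality now gives $\lng x,e\rng\ge0$.

In both cases $\lng x,e\rng=0$. By \eqref{flat} there is $s>0$ with $h(y+se)=0$. Then $y+se\in\C$ and $G(y+se)=g(y+se)=G(y)$, so $y+se\in\mc M\cap\C$.

\medskip
\textbf{The uniqueness:} Suppose that $y=(t,z)$ and $y'=(t',z')$ are distinct points of $\mc M\cap\C$. Then $G$ is affine on $[y,y']$ and agrees with the strictly convex function $\|\cdot\|^2$ at the endpoints. So $G>\|\cdot\|^2$ on the open segment, which therefore lies in $\mc U$. By continuity $h(y)=h(y')=0$, and $G=g$ on $[y,y']\subseteq\Omega$. Each of the three convex summands of $g$ is then affine on this segment. Hence $t=t'$, and by Lemma \ref{bs} the vectors $z$ and $z'$ differ only in the coordinate $i=j(w(z))$, where both are nonnegative. By \eqref{flat}, $z_i^2=(z_i')^2$. Thus $y=y'$, a contradiction.

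Therefore $\C$ is a Chebyshev set. Its metric projection is polarizable by Proposition \ref{basic}(ii).
\end{proof}

\section{Final Remarks}

The hypotheses of the theorem in \cite{NN26} play different roles. Differentiability serves only to exclude ridges, and their absence is exactly what the conclusion requires. If $\varphi$ is differentiable between two levels, then quasiconvexity and finite dimension can be replaced by the boundedness and continuity assumptions of Theorem \ref{star}, and convexity of the set can be weakened to star-shapedness.

For closed convex sets in a Hilbert space, it makes no difference whether $I-P$ is assumed to be a retraction or a metric projection. For Chebyshev sets the two assumptions differ: the second forces a convex cone by Corollary \ref{two}, while the first does not by Theorem \ref{cheb}.

Our construction uses an uncountable basis to find a coordinate outside the support of each vector. We do not know whether the separable space $\ell^2$ contains a nonconvex Chebyshev set with a polarizable metric projection. The other question of \cite{NN26}, on a geometric description of $I-P_\C^\varphi$, is not addressed here.

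\section{Declaration on the use of AI}

This paper, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

\begin{thebibliography}{99}

\bibitem{BS} I.~Bardamov and Y.~Skvortsov, Nonconvex Chebyshev sets in real Hilbert spaces, arXiv:2612.13653, 2026.

\bibitem{BP} E.~Bishop and R.~R.~Phelps, The support functionals of a convex set, in \emph{Convexity}, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 27--35.

\bibitem{FN} O.~P.~Ferreira and S.~Z.~N\'emeth, Generalized projections onto convex sets, \emph{J. Global Optim.} 52 (2012), 831--842.

\bibitem{FM} J.~Fletcher and W.~B.~Moors, Chebyshev sets, \emph{J. Aust. Math. Soc.} 98 (2015), 161--231.

\bibitem{KAB} H.~Kumar, A.~B.~Abu Baker and F.~Botelho, On nonlinear idempotents and metric projections in normed spaces, arXiv:2607.14649, 2026.

\bibitem{Moreau} J.~J.~Moreau, D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires, \emph{C. R. Acad. Sci. Paris} 255 (1962), 238--240.

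\bibitem{NN25} A.~B.~N\'emeth and S.~Z.~N\'emeth, About the kernel of the strongly quasiconvex function generated projection, arXiv:2504.20773, 2025.

\bibitem{NN26} A.~B.~N\'emeth and S.~Z.~N\'emeth, Converses of Moreau's decomposition theorem, arXiv:2610.22106, 2026.

\bibitem{Rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Soltan} V.~Soltan, Moreau-type characterizations of polar cones, \emph{Linear Algebra Appl.} 567 (2019), 45--62; arXiv:1810.04206.

\end{thebibliography}

\end{document}
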